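\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}[1]{\mathrm{D}^{#1}_f}

\title{Exact Conditions for Relativistic $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which loss functions make the objectives of Relativistic Generative Adversarial Networks statistical divergences. Jolicoeur-Martineau proved that the paired, average, one-way and centered objectives are divergences when the loss $f$ is concave, bounded above, and has a non-zero derivative at $0$. We give necessary and sufficient conditions for all four, for an arbitrary Borel function with $f(0)=0$. We do so both on all distributions and on atomless distributions, where the answers differ. For concave losses, differentiability at $0$ is necessary. For losses with $f'(0)\neq0$, concavity can be replaced by a single inequality. We then determine, for every loss in the original theorem, the sequences along which each divergence tends to zero. The paired and centered divergences do so exactly when the total variation distance does. The average divergence may also require an asymptotic bound on the likelihood ratio, which is $3$ for the logistic loss and $2$ for the hinge loss. This corrects a previously stated hierarchy of topologies.
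\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \citep{GAN} trains a generator against a critic that scores how realistic a sample looks. The usual justification is that the best value available to the critic is a divergence between the real and fake distributions, such as an $f$-divergence \citep{fGAN} or the Wasserstein distance \citep{WGAN}. Without this property, the critic may be unable to tell a wrong generator from a correct one.

Relativistic GANs (RGANs) \citep{RGAN} apply the loss $f$ to a difference of scores. Theorem 3.1 of \citet{JM} shows that four such objectives are divergences when
\begin{equation}\tag{H}\label{H}
f\text{ is concave},\quad f(0)=0,\quad f'(0)\text{ exists and is positive},\quad \sup f<\infty .
\end{equation}
That paper leaves open whether the assumption on the derivative is needed. It also does not treat non-concave losses, and its main theorem does not say what a small but non-zero value of a divergence means.

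Later theory has mostly concerned optimization. \citet{Sun} identified the global minima and the landscape of an empirical paired objective with a concave loss. \citet{R3GAN} proved local convergence under gradient penalties. Recent applications still rely on the original theorem \citep{Jiang}. For non-relativistic objectives, \citet{Dong} gave necessary conditions and sufficient conditions for the divergence property. They optimize the critic separately at each point, and they note that their formulation excludes RGANs. To our knowledge, no characterization was available for the relativistic objectives.

Our contributions are as follows.
\begin{enumerate}
\item For each of the four objectives, we characterize the Borel losses with $f(0)=0$ that give a divergence, on all distributions and on atomless ones (Theorem \ref{main}).
\item We show that the assumption on the derivative is necessary for concave losses, and that neither it nor concavity is necessary in general (Section \ref{subtypes}).
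\item Under \eqref{H}, we characterize the sequences along which each divergence tends to zero (Theorem \ref{conv}). The original theorem is the case of constant sequences.
\item We show that the expected mini-batch objective of the average variant is a divergence at every batch size (Section \ref{est}).
\end{enumerate}

\section{Background}

The sample space $\mathcal X$ is an uncountable Borel subset of a Euclidean space. We write $\cP$ for the set of all probability distributions on $\mathcal X$, and $\cP_0$ for the atomless ones. The real and fake distributions are $\PP$ and $\QQ$. Their mixture is $\MM=\frac12\PP+\frac12\QQ$, and their total variation distance is $v=\sup_T(\PP(T)-\QQ(T))$.

Throughout, a \emph{loss} is a Borel function $f:\R\to\R$ with $f(0)=0$. Suprema over critics $C:\mathcal X\to\R$ range over the measurable functions for which all expectations in the objective converge absolutely.

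\subsection{Generative adversarial networks}

The critic of a symmetric, non-relativistic GAN attains the value
\[
\D{Sy}(\PP,\QQ)=\sup_C\ \E_\PP f(C)+\E_\QQ f(-C).
\]
This is a classification problem with margin loss $-f$. \citet{NWJ} relate such problems to $f$-divergences. \citet{BJM} show that a convex margin loss is calibrated exactly when it has a negative derivative at $0$; Corollary \ref{concave} is a relativistic analogue of that fact.

\subsection{Relativistic GANs}

The paired (Rp), average (Ra), one-way average (Ralf) and centered (Rc) objectives of \citet{JM} are
\begin{align*}
\D{Rp}(\PP,\QQ)&=\sup_C\ 2\,\E_{(x,y)\sim\PP\otimes\QQ}\,f(C(x)-C(y)),\\
\D{Ra}(\PP,\QQ)&=\sup_C\ \E_\PP f(C-\E_\QQ C)+\E_\QQ f(\E_\PP C-C),\\
\D{Ralf}(\PP,\QQ)&=\sup_C\ 2\,\E_\PP f(C-\E_\QQ C),\\
\D{Rc}(\PP,\QQ)&=\sup_C\ \E_\PP f(C-\E_\MM C)+\E_\QQ f(\E_\MM C-C).
\end{align*}
The paired objective also appears in bipartite ranking, with convex losses \citep{Gao} and with losses that are odd up to a constant \citep{Char}. The question there is whether an optimal score ranks correctly.

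\section{Relativistic Divergences}

\begin{definition}
A function $\mathrm D$ with values in $[0,\infty]$ is a \emph{divergence on} a class $\mathcal S$ of distributions if, for all $\PP,\QQ\in\mathcal S$, we have $\mathrm D(\PP,\QQ)=0\iff\PP=\QQ$.
\end{definition}

We do not require a common support. A divergence on $\cP$ is in particular a divergence on $\cP_0$.

\subsection{Main theorem}

We split the loss into odd and even parts, as \citet{Patrini} do in classification. Write $f=o-e$, where
\[
o(t)=\frac{f(t)-f(-t)}2,\qquad e(t)=-\frac{f(t)+f(-t)}2 .
\]
We also need the slopes of the lines through the origin that lie above $f$:
\[
\Lambda=\{\lambda\in\R: f(t)\le\lambda t\text{ for all }t\}.
\]

\begin{theorem}\label{main}
Let $f:\R\to\R$ be any Borel function with $f(0)=0$.
\begin{enumerate}
\item[(a)] $\D{Rp}$ is a divergence on $\cP_0$, or equivalently on $\cP$, if and only if $e\ge0$ and
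\begin{equation}\label{cRp}
\forall\epsilon>0\ \ \exists t:\quad e(t)<\epsilon\,|o(t)|.
\end{equation}

\item[(b)] $\D{Ra}$ is a divergence on $\cP_0$ if and only if $e\ge0$ and, for every $\epsilon\in(0,1)$, there is $h\in\R$ such that
\begin{equation}\label{cRa0}
\forall\beta\in\R\ \ \exists t:\quad f(h+t)+f(h-t)+\epsilon\,\big|f(h+t)-f(h-t)+\beta t\big|>\beta h .
\end{equation}
It is a divergence on $\cP$ if and only if $e\ge0$ and, whenever $0\le q<p\le1$,
\begin{equation}\label{cRa}
\exists t:\quad p f((1-q)t)+(1-p)f(-qt)+qf(-(1-p)t)+(1-q)f(pt)>0 .
\end{equation}

\item[(c)] $\D{Ralf}$ is a divergence on $\cP_0$ if and only if $\Lambda=\{\lambda\}$ for some $\lambda\ne0$. It is a divergence on $\cP$ if and only if, in addition, $g(t)=\lambda t-f(t)$ satisfies
\begin{equation}\label{cRalf}
\forall r,\epsilon>0\ \ \exists t>0:\quad g(t)+g(-rt)<\epsilon t .
\end{equation}

\item[(d)] $\D{Rc}$ is a divergence on $\cP_0$ if and only if $e\ge0$ and \eqref{cRp} holds. It is a divergence on $\cP$ if and only if $e\ge0$ and
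\begin{equation}\label{cRc}
\forall r,\epsilon>0\ \ \exists t>0:\quad e(t)+e(rt)<\epsilon\,|o(t)+o(rt)| .
\end{equation}
\end{enumerate}
\end{theorem}

Appendix A outlines the argument and Appendix B gives the proof. On $\cP$, the normalization $f(0)=0$ is itself necessary, because each objective equals $2f(0)$ when $\PP=\QQ$ is a point mass.

The conditions in (b) are less explicit than the others. In particular, \eqref{cRa} is only a reduction to distributions on two points. Corollary \ref{regular} puts both conditions in closed form under mild regularity.

\subsection{Subtypes of losses}\label{subtypes}

If we keep the assumption on the derivative, then one inequality replaces concavity and boundedness.

\begin{corollary}\label{smooth}
Let $f$ be a loss that is differentiable at $0$, with $f'(0)\neq0$. On either $\cP$ or $\cP_0$, each of $\D{Rp}$, $\D{Ra}$ and $\D{Rc}$ is a divergence if and only if $f(t)+f(-t)\le0$ for all $t$. On either class, $\D{Ralf}$ is a divergence if and only if $f(t)\le f'(0)t$ for all $t$.
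\end{corollary}

If we keep concavity, then the assumption on the derivative cannot be removed. This settles the question left open by \citet{JM}.

\begin{corollary}\label{concave}
Let $f$ be a concave loss. On either $\cP$ or $\cP_0$, each of the four objectives is a divergence if and only if $f$ is differentiable at $0$ and $f'(0)\ne0$.
\end{corollary}

We call a loss \emph{regular} if it is continuous, has finite one-sided derivatives $\lambda_\pm=f'(0\pm)$ that are not both zero, and has limits $f(\pm\infty)\in[-\infty,\infty)$ that are not both zero. Every loss satisfying \eqref{H} is regular.

\begin{corollary}\label{regular}
Let $f$ be a regular loss.
\begin{enumerate}
\item[(i)] Each of $\D{Ra}$ and $\D{Rc}$ is a divergence on $\cP$ if and only if $e\ge0$ and at least one of the equalities $\lambda_+=\lambda_-$ and $f(\infty)+f(-\infty)=0$ holds.
\item[(ii)] Suppose that $\lambda_+>0$ and that $f(t)\ge f(-t)$ for $t\ge0$. Then $\D{Ra}$ is a divergence on $\cP_0$ if and only if $\inf_{t>0}e(t)/t=0$.
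\end{enumerate}
\end{corollary}

Table \ref{ex} shows that, without concavity, the answer depends on both the objective and the class of distributions. The second loss has a kink at $0$, yet it gives four divergences on $\cP_0$.

\begin{table}[ht]
\centering
\caption{Three non-concave losses. The entries are verified in Appendix \ref{corproofs}.}\label{ex}
\begin{tabular}{llll}
\toprule
$f(t)$, $t\ge0$ & $f(-t)$, $t\ge0$ & Divergences on $\cP$ & Divergences on $\cP_0$\\
\midrule
$\tanh t$ & $-\tanh t$ & Rp, Ra, Rc & Rp, Ra, Rc\\
$\min(t,1)$ & $-\max(t,\min(2t,1))$ & Rp & Rp, Ra, Ralf, Rc\\
$\tanh t$ & $-2\tanh t$ & none & Ra\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Weakness of the divergences}

We now ask when a divergence tends to zero, in the spirit of \citet{WGAN} and \citet{Liu}. For $\alpha\ge0$, let $f_\alpha(t)=f(t)+\alpha t$ and define
\[
I_\alpha(\PP,\QQ)=\mathrm D^{Sy}_{f_\alpha}(\PP,\QQ),\qquad
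K_\alpha(\PP,\QQ)=\sup_{C\ge0}\ \E_\PP f(-C)+\alpha\,\E_\QQ C .
\]
Neither quantity is relativistic: in both, the critic can be optimized separately at each point.

\begin{theorem}\label{conv}
Let $f$ satisfy \eqref{H} and put $\lambda=f'(0)$. Let $\PP_n,\QQ_n\in\cP$ have total variation distance $v_n$.
\begin{enumerate}
\item[(a)] Each of $\D{Sy}$, $\D{Rp}$ and $\D{Rc}$ tends to $0$ along $(\PP_n,\QQ_n)$ if and only if $v_n\to0$.
\item[(b)] $\D{Ra}(\PP_n,\QQ_n)\to0$ if and only if $I_\alpha(\PP_n,\QQ_n)\to0$ for every $\alpha\in[0,\lambda)$.
\item[(c)] $\D{Ralf}(\PP_n,\QQ_n)\to0$ if and only if $v_n\to0$ and $K_\alpha(\PP_n,\QQ_n)\to0$ for every $\alpha\in[0,\lambda)$.
\end{enumerate}
Part (a) remains true if concavity is replaced by $e\ge0$.
\end{theorem}

To make (b) and (c) concrete, define the slopes at infinity
\[
A=\lim_{t\to\infty}\frac{-f(-t)}t\in[\lambda,\infty],\qquad B=\lim_{t\to\infty}\frac{-f(t)}t\in[0,\infty].
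\]
Let $R(\PP,\QQ)$ be the least constant $R$ with $\PP\le R\,\QQ$, or $\infty$ if there is none.

\begin{corollary}\label{thresholds}
In the setting of Theorem \ref{conv}, the following hold.
\begin{enumerate}
\item[(i)] If $B\ge\lambda$, then $\D{Ra}(\PP_n,\QQ_n)\to0$ if and only if $v_n\to0$.
\item[(ii)] If $B<\lambda$ and $A<\infty$, then $\D{Ra}(\PP_n,\QQ_n)\to0$ if and only if $v_n\to0$ and
\[
\limsup_n\ \max\{R(\PP_n,\QQ_n),R(\QQ_n,\PP_n)\}\le\frac{\lambda+A}{\lambda-B}.
\]
\item[(iii)] If $A<\infty$, then $\D{Ralf}(\PP_n,\QQ_n)\to0$ if and only if $v_n\to0$ and $\limsup_nR(\QQ_n,\PP_n)\le A/\lambda$.
\item[(iv)] For each $\PP\in\cP_0$ there are $\QQ_n\to\PP$ in total variation with $\D{Ralf}(\PP,\QQ_n)\not\to0$. The same is true of $\D{Ra}$ whenever $B<\lambda$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix C. Table \ref{thr} evaluates the result for the three standard losses.

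\begin{table}[ht]
\centering
\caption{What $\D{Ra}\to0$ requires in addition to $v_n\to0$.}\label{thr}
\begin{tabular}{llcccl}
\toprule
Loss & $f(t)$ & $\lambda$ & $A$ & $B$ & Asymptotic likelihood ratio\\
\midrule
Logistic & $\log(2\operatorname{sigmoid}(t))$ & $1/2$ & $1$ & $0$ & within $[1/3,3]$\\
Least squares & $2t-t^2$ & $2$ & $\infty$ & $\infty$ & no condition\\
Hinge & $\min(t,1)$ & $1$ & $1$ & $0$ & within $[1/2,2]$\\
\bottomrule
\end{tabular}
\end{table}

Theorem 3.2 of \citet{JM} states that $\D{Sy}$ is weaker than $\D{Rp}$, which is weaker than $\D{Ra}$. The definition of ``weaker'' there includes strictness, whereas the proof gives the inequalities $\D{Sy}\le\D{Rp}\le\D{Ra}$. The inequalities are correct. Our results show that the first comparison of topologies is never strict, and that the second is strict exactly when $B<\lambda$.

For bounded losses, the average objective behaves in a more extreme way.

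\begin{proposition}\label{collapse}
If $f$ is a bounded loss, then $\D{Ra}(\PP,\QQ)=2\sup f$ for all distinct $\PP,\QQ\in\cP_0$.
\end{proposition}

Thus, with $f=\tanh$, the average divergence is twice the discrete metric on $\cP_0$. The paired and centered divergences with the same loss tend to zero exactly when the total variation distance does.

\section{Estimators}\label{est}

In practice, the inner expectations of the average objective are replaced by means over a mini-batch of size $k$. The critic then maximizes, in expectation, a different objective:
\[
\D{Ra,k}(\PP,\QQ)=\sup_C\ \E f\Big(C(x_0)-\frac1k\sum_{j=1}^kC(y_j)\Big)+\E f\Big(\frac1k\sum_{j=1}^kC(x_j)-C(y_0)\Big),
\]
where the $x_j\sim\PP$ and $y_j\sim\QQ$ are independent. \citet{JM} studies the resulting bias. The biased objective is a divergence in its own right.

\begin{proposition}\label{batch}
Let $f$ be a loss that is bounded above, satisfies $e\ge0$, and has a non-zero derivative at $0$. For every $k\ge1$, $\D{Ra,k}$ is a divergence on $\cP$, and $\D{Ra,k}(\PP_n,\QQ_n)\to0$ if and only if $v_n\to0$.
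\end{proposition}

The proof is in Appendix C. In particular, the conditions of Table \ref{thr} are absent at every fixed batch size.

\section{Conclusion}

We characterized the losses for which each relativistic objective is a divergence. The four objectives have the same criterion among concave losses, and different criteria in general. Under the original assumptions, we also determined when each divergence tends to zero. Pairing and centering leave the topology of a symmetric GAN unchanged, while averaging can impose a sharp bound on the likelihood ratio.

These results concern unrestricted critics and do not address training dynamics. We have not characterized convergence of $\D{Ra}$ and $\D{Ralf}$ for general non-concave losses.

\appendix

\section{Sketch of the proofs}

We keep the three steps of \citet{JM}: non-negativity, vanishing when $\PP=\QQ$, and positivity when $\PP\ne\QQ$. The constant critic and the two-valued critics used below come from that paper. The first step always holds. The second is equivalent to $e\ge0$, or to $\Lambda\neq\varnothing$ for the one-way objective.

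For the third step on $\cP$, two-valued critics are decisive, because distributions on two points admit no others. On $\cP_0$ the critic has more freedom. By splitting sets, any two distinct atomless distributions can reproduce every pair of finite distributions whose likelihood ratio is close enough to $1$. Only pairs with likelihood ratio near $1$ therefore matter. For the average objective, we fix the gap between the two mean scores. What remains is a linear problem with one constraint, whose multiplier is the $\beta$ in \eqref{cRa0}.

For convergence, a large score on a rare event moves a mean, and this shifts the argument of $f$ at every other point. To first order, the critic gains $\lambda$ per unit of shift. This explains the tilted losses $f_\alpha$ with $\alpha<\lambda$. We make the comparison rigorous by clipping the critic in one direction and by rescaling it in the other.

\section{Proving the characterization}

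\subsection{Notation and lemmas}

Write $F^{Rp}(C)$, $F^{Ra}(C)$, and so on, for the objectives before the supremum. The four relativistic objectives are unchanged when a constant is added to $C$. Their suprema are unchanged when $f(t)$ is replaced by $f(-t)$, since we may replace $C$ by $-C$.

Define $\delta:\mathcal X\to[-1,1]$ by $d\PP=(1+\delta)\,d\MM$. Then $d\QQ=(1-\delta)\,d\MM$ and $\E_\MM|\delta|=v$. Put
\[
G_h(\delta,t)=(1+\delta)f(h+t)+(1-\delta)f(h-t).
\]
Note that $G_h(-\delta,-t)=G_h(\delta,t)$ and $G_0(\delta,t)=2\delta\,o(t)-2e(t)$. We call $C$ \emph{centered} if $\E_\MM C=0$. In that case $h=\E_\MM[\delta C]$ satisfies $\E_\PP C=h=-\E_\QQ C$, so
\begin{equation}\label{G}
F^{Ra}(C)=\E_\MM\, G_h(\delta,C),\qquad F^{Rc}(C)=\E_\MM\, G_0(\delta,C).
\end{equation}

For $\epsilon\in(0,1)$, an \emph{$\epsilon$-pair} is a pair of atomless distributions with $|\delta|=\epsilon$ everywhere. To obtain one, take any atomless $\MM$ and let $\delta=\pm\epsilon$ on two complementary sets of mass $\frac12$. Its two members are distinct and have the same integrable functions.

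Let $T$ be a set with $\PP(T)=p$ and $\QQ(T)=q$, and put $m=(p+q)/2$. The critic $t\one_T$ has the following values:
\begin{align*}
L^{Rp}(p,q,t)&=2(p-q)o(t)-2\big[p(1-q)+q(1-p)\big]e(t),\\
L^{Ra}(p,q,t)&=p f((1-q)t)+(1-p)f(-qt)+qf(-(1-p)t)+(1-q)f(pt),\\
L^{Ralf}(p,q,t)&=2pf((1-q)t)+2(1-p)f(-qt),\\
L^{Rc}(p,q,t)&=p f((1-m)t)+(1-p)f(-mt)+qf(-(1-m)t)+(1-q)f(mt).
\end{align*}
We use two facts about them. First, for any $\PP,\QQ$, the set $T=\{\delta>0\}$ has $p-q=v$. Second, if $\PP=(p,1-p)$ and $\QQ=(q,1-q)$ live on the same two points, then each $\mathrm D_f(\PP,\QQ)$ equals the corresponding $\sup_tL(p,q,t)$.

The first lemma is the separation theorem in the plane.

\begin{lemma}\label{line}
Let $\Gamma\subset\R^2$ contain points $(z,y)$ with $z>0$ and points with $z<0$. Either there is $\beta\in\R$ with $y+\beta z\le0$ on $\Gamma$, or some convex combination of two points of $\Gamma$ has $z=0$ and $y>0$.
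\end{lemma}
\begin{proof}
Suppose there is no such combination. Then $y\le0$ at the points of $\Gamma$ with $z=0$. Also, $y_1/z_1\le y_2/z_2$ for any two points of $\Gamma$ with $z_1>0>z_2$. Choose $-\beta$ between the supremum of the left sides and the infimum of the right sides.
\end{proof}

We use Lyapunov's convexity theorem in the following form \citep{DWW}. Let $\PP,\QQ$ be atomless, let $T$ be measurable, and let $a_1,\dots,a_n\ge0$ sum to $1$. Then $T$ has a measurable partition $(T_i)$ with $\PP(T_i)=a_i\PP(T)$ and $\QQ(T_i)=a_i\QQ(T)$. The next lemma uses this to realize a garbling in the sense of \citet{Blackwell}.

\begin{lemma}\label{split}
Let $\PP\ne\QQ$ be atomless. Let finitely many $w_j\ge0$ sum to $1$, and let $|\delta_j|\le v/2$. Then $\mathcal X$ has a partition into sets $E_j^\pm$ with
\[
\PP(E_j^\pm)=\tfrac12w_j(1\pm\delta_j),\qquad \QQ(E_j^\pm)=\tfrac12w_j(1\mp\delta_j).
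\]
Consequently, for any real $t_j$ and for $h=\sum_jw_j\delta_jt_j$,
\[
\D{Ra}(\PP,\QQ)\ge\sum_jw_jG_h(\delta_j,t_j),\qquad \D{Rc}(\PP,\QQ)\ge\sum_jw_jG_0(\delta_j,t_j).
\]
\end{lemma}
\begin{proof}
Take $T$ with $p-q=v$. Split $T$ and its complement, respectively, in the proportions
\[
a_j^\pm=\frac{w_j}2\Big(1\pm\frac{2(1-m)\delta_j}v\Big),\qquad b_j^\pm=\frac{w_j}2\Big(1\mp\frac{2m\delta_j}v\Big).
\]
Each family is non-negative and sums to $1$. Let $E_j^\pm$ be the union of the two corresponding pieces. We have
\[
ma_j^\pm+(1-m)b_j^\pm=\tfrac12w_j,\qquad \tfrac v2(a_j^\pm-b_j^\pm)=\pm\tfrac12w_j\delta_j .
\]
Since $p=m+v/2$ and $q=m-v/2$, the masses are as stated. The critic equal to $\pm t_j$ on $E_j^\pm$ has $\E_\PP C=h=-\E_\QQ C$, and its objectives are the two sums.
\end{proof}

\begin{lemma}\label{lower}
Let $f$ be a loss with $f'(0)=\lambda\ne0$. Define
\[
\omega(t)=\sup_{|u|\le t}|f(u)-\lambda u|,\qquad \psi(v)=\sup_{t>0}\big(|\lambda|vt-2\omega(t)\big).
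\]
Then $\psi$ is non-decreasing, and $\psi(v)>0$ for $v>0$. Each of $\D{Sy}$, $\D{Rp}$, $\D{Ra}$, $\D{Ralf}$, $\D{Rc}$ and $\D{Ra,k}$ is at least $\psi(v)$.
\end{lemma}
\begin{proof}
Monotonicity is clear, and positivity follows from $\omega(t)/t\to0$ as $t\downarrow0$. Take $T$ with $p-q=v$ and $C=\operatorname{sign}(\lambda)\,t\one_T$. In each objective, all arguments of $f$ lie in $[-t,t]$. Replacing $f(u)$ by $\lambda u$ therefore changes the value by at most $2\omega(t)$. After this replacement, the value is $|\lambda|vt$ for Sy and Rc, and $2|\lambda|vt$ for the others.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\textbf{\#1 Non-negativity.} The zero critic has value $0$, so every supremum is non-negative.

\medskip\noindent
\textbf{\#2 Equal distributions.} We show that $\mathrm D_f(\PP,\PP)=0$ for all $\PP$ in either class if and only if $e\ge0$ (for Rp, Ra and Rc) or $\Lambda\ne\varnothing$ (for Ralf).

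Let $\PP=\QQ$. Exchanging $x$ and $y$ gives $F^{Rp}(C)=-2\E\,e(C(x)-C(y))$. For centered $C$, equation \eqref{G} gives $F^{Ra}(C)=F^{Rc}(C)=-2\E\,e(C)$. If $\lambda\in\Lambda$, then $F^{Ralf}(C)\le2\lambda\E[C-\E C]=0$. This proves sufficiency.

Conversely, an atomless $\PP$ has sets of every mass $q\in(0,1)$. At $p=q=\frac12$ we have $L^{Rp}=-e(t)$ and $L^{Ra}=L^{Rc}=-2e(t/2)$, so $e\ge0$ is necessary. For Ralf, we must have $qf((1-q)t)+(1-q)f(-qt)\le0$ for all $q$ and $t$. This excludes the second alternative of Lemma \ref{line} for the graph of $f$, so $\Lambda\ne\varnothing$.

\medskip\noindent
\textbf{\#3 Distinct distributions.} From now on we assume the condition found in \#2, and we determine when $\mathrm D_f(\PP,\QQ)>0$ for all $\PP\neq\QQ$.

\medskip\noindent
\emph{Rp on both classes.} Suppose \eqref{cRp} holds. With $p-q=v>0$, we have $L^{Rp}\ge2v\,o(t)-2e(t)$. Since $o$ is odd and $e$ is even, this is positive for some $t$.

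If \eqref{cRp} fails, then $e\ge c|o|$ for some $c>0$. Take an $\epsilon$-pair with $2\epsilon\le c(1-\epsilon^2)$, and put $U=C(x)-C(y)$. Symmetrizing in $x$ and $y$ gives
\[
F^{Rp}(C)=2\,\E_{\MM\otimes\MM}\big[(\delta(x)-\delta(y))\,o(U)-(1-\delta(x)\delta(y))\,e(U)\big]\le0 .
\]
So $\D{Rp}$ is not a divergence on either class.

\medskip\noindent
\emph{Ra on $\cP_0$.} The left side of \eqref{cRa0} minus its right side equals
\begin{equation}\label{dual}
\max_{\sigma=\pm\epsilon}\ \big[G_h(\sigma,t)+\beta(\sigma t-h)\big].
\end{equation}
Suppose the condition holds, and let $\PP\ne\QQ$ be atomless. Take $\epsilon=v/2$ and the corresponding $h$. The first alternative of Lemma \ref{line} fails for
\[
\Gamma=\{(\sigma t-h,\ G_h(\sigma,t)):\ \sigma=\pm\epsilon,\ t\in\R\}.
\]
Hence there are convex weights $w_1,w_2$ and points $(\sigma_j,t_j)$ with $\sum_jw_j\sigma_jt_j=h$ and $\sum_jw_jG_h(\sigma_j,t_j)>0$. Lemma \ref{split} gives $\D{Ra}(\PP,\QQ)>0$.

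Suppose the condition fails for some $\epsilon$. Take an $\epsilon$-pair and a centered critic $C$, and let $h=\E_\MM[\delta C]$. For this $h$, there is $\beta$ such that \eqref{dual} is non-positive for all $t$. By \eqref{G},
\[
F^{Ra}(C)\le-\beta\,\E_\MM[\delta C-h]=0 .
\]
Thus $\D{Ra}$ vanishes on this pair.

\medskip\noindent
\emph{Ra on $\cP$.} Condition \eqref{cRa} says that $\sup_tL^{Ra}(p,q,t)>0$ whenever $p>q$. It is sufficient by the first fact about two-valued critics, and necessary by the second.

\medskip\noindent
\emph{Ralf on $\cP_0$.} The set $\Lambda$ is the interval
\[
\Lambda=\Big[\ \sup_{u>0}\frac{f(u)}u,\ \ \inf_{u>0}\frac{f(-u)}{-u}\ \Big].
\]
If $0\in\Lambda$, then $f\le0$ and $\D{Ralf}$ vanishes identically. If $\Lambda$ has an interior point $\lambda$, take an $\epsilon$-pair with $\epsilon$ so small that $\lambda(1-\delta)/(1+\delta)\in\Lambda$ everywhere. For $U=C-\E_\QQ C$ we get $(1+\delta)f(U)\le\lambda(1-\delta)U$. Hence $F^{Ralf}(C)\le2\lambda\E_\QQ U=0$. This proves necessity.

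Now let $\Lambda=\{\lambda\}$ with $\lambda\neq0$. By reflection we may assume $\lambda>0$. Let $\PP\ne\QQ$ be atomless, and put $\rho=(2+v)/(2-v)>1$. Both endpoints of $\Lambda$ equal $\lambda$, and $\lambda(\rho-1/\rho)>0$. So there are $u_+,u_->0$ with
\[
\gamma:=\rho\,\frac{f(u_+)}{u_+}+\frac1\rho\,\frac{f(-u_-)}{u_-}>0 .
\]
Lemma \ref{split}, with one weight and $\delta_1=v/2$, gives disjoint sets $E^\pm$ of positive mass with $\PP(E^\pm)=\rho^{\pm1}\QQ(E^\pm)$. For small $c>0$, Lyapunov's theorem gives subsets $T^\pm\subset E^\pm$ with $\QQ(T^\pm)=c/u_\pm$ and $\PP(T^\pm)=\rho^{\pm1}c/u_\pm$. The critic $C=u_+\one_{T^+}-u_-\one_{T^-}$ has $\E_\QQ C=0$ and value $2c\gamma>0$.

\medskip\noindent
\emph{Ralf on $\cP$.} By the previous case we may assume $\Lambda=\{\lambda\}$ with $\lambda\ne0$. Condition \eqref{cRalf} is invariant under reflection, which exchanges $r$ and $1/r$. So let $\lambda>0$. For $q<1$, put $r=q/(1-q)$ and $u=(1-q)t$. Then
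\[
\tfrac12L^{Ralf}=\lambda(p-q)(1+r)u-p\,g(u)-(1-p)\,g(-ru),\qquad g\ge0 .
\]
Assume \eqref{cRalf} and $p>q$. If $q>0$, this expression is positive for some $u>0$. If $q=0$, it equals $p(\lambda u-g(u))$, which is positive for some $u$ by \eqref{cRalf} with $r=1$ and $\epsilon=\lambda$.

Conversely, suppose $\D{Ralf}$ is a divergence on $\cP$. Fix $r>0$, and take two-point distributions with $q=r/(1+r)$ and $p=q+\eta<1$, where $\eta>0$. A positive value of $L^{Ralf}$ forces $u>0$ and
\[
\min(p,1-p)\,[g(u)+g(-ru)]<\lambda\eta(1+r)u .
\]
Letting $\eta\downarrow0$ gives \eqref{cRalf}.

\medskip\noindent
\emph{Rc on $\cP_0$.} Lemma \ref{split} with one weight gives $\D{Rc}\ge G_0(v/2,t)=v\,o(t)-2e(t)$. Under \eqref{cRp}, this is positive for some $t$. If \eqref{cRp} fails, then $e\ge\epsilon|o|$ for some $\epsilon\in(0,1)$. In that case $G_0(\pm\epsilon,\cdot)\le0$, so $\D{Rc}$ vanishes on an $\epsilon$-pair.

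\medskip\noindent
\emph{Rc on $\cP$.} If $p>q$, then $0<m<1$. With $r=m/(1-m)$ and $u=(1-m)t$,
\[
L^{Rc}=(p-q)\,[o(u)+o(ru)]-2\,[m\,e(u)+(1-m)\,e(ru)] .
\]
Under \eqref{cRc}, this is positive for some $u$ of the appropriate sign. Conversely, fix $r>0$ and take two-point distributions with $m=r/(1+r)$ and small $p-q=\eta>0$. A positive value gives $u\ne0$ with
\[
2\min(m,1-m)\,[e(u)+e(ru)]<\eta\,|o(u)+o(ru)| .
\]
Both sides are even in $u$, so letting $\eta\downarrow0$ gives \eqref{cRc}. \qed

\subsection{Proofs for the subtypes of losses}\label{corproofs}

\begin{proof}[Proof of Corollary \ref{smooth}]
Lemma \ref{lower} gives positivity for all $\PP\ne\QQ$, so only the condition of step \#2 remains. Differentiability at $0$ implies $\Lambda\subset\{f'(0)\}$.
\end{proof}

\begin{lemma}\label{wedge}
Suppose there are $N,\eta>0$ such that, for all real $u,h,t$,
\[
f(u)\le N|u|,\qquad f(h+t)+f(h-t)\le N|h|-\eta|t| .
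\]
Then $\D{Ra}$ is not a divergence on $\cP_0$.
\end{lemma}
\begin{proof}
Take an $\epsilon$-pair and a centered critic. Let $\tau=\E_\MM|C|$, so that $h=\E_\MM[\delta C]$ satisfies $|h|\le\epsilon\tau$. We have
\[
G_h(\pm\epsilon,t)=(1-\epsilon)[f(h+t)+f(h-t)]+2\epsilon f(h\pm t).
\]
Hence $F^{Ra}(C)\le\tau\,[(1-\epsilon)(N\epsilon-\eta)+4N\epsilon]$. The bracket does not depend on $C$ and is negative for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{concave}]
A concave loss has $e\ge0$ and lies below its tangents, so sufficiency follows from Corollary \ref{smooth}. If $f'(0)=0$, then $f\le0$ and all four suprema vanish identically.

It remains to treat a kink, $\lambda_+<\lambda_-$. Here $\Lambda=[\lambda_+,\lambda_-]$, which excludes Ralf. Put $\lambda=(\lambda_++\lambda_-)/2$ and $\kappa=(\lambda_--\lambda_+)/2>0$, so that $f(t)\le\lambda t-\kappa|t|$. Then $e(t)\ge\kappa|t|$, and
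\[
|o(t)|-e(t)=\max(f(t),f(-t))\le|\lambda t|\le\frac{|\lambda|}\kappa\,e(t).
\]
Thus \eqref{cRp} fails, which excludes Rp and Rc. Finally, $f(h+t)+f(h-t)\le2\lambda h-2\kappa|t|$, so Lemma \ref{wedge} excludes Ra. All four failures occur on $\cP_0$, and hence on $\cP$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{regular}]
By step \#2 we may assume $e\ge0$. This implies $\lambda_+\le\lambda_-$ and $f(\infty)+f(-\infty)\le0$.

(i) If $\lambda_+=\lambda_-$, apply Corollary \ref{smooth}. If $f(\infty)+f(-\infty)=0$, then after a reflection $f(\pm\infty)=\pm\ell$ with $0<\ell<\infty$. As $t\to\infty$ we have $e(t)\to0$ and $o(t)\to\ell$, which gives \eqref{cRc}. Also $\lim_{t\to\infty}L^{Ra}(p,q,t)\ge2\ell(p-q)$ for $p>q$, which gives \eqref{cRa}.

Now suppose both inequalities are strict. The set $Z=\{t>0:e(t)=0\}$ is then bounded and bounded away from $0$. Fix $q>0$ so small that $qt$ and $(1-q)t$ never both lie in $Z$, and let $p_n\downarrow q$ with $p_n>q$. Let $L$ be $L^{Ra}$ or $L^{Rc}$. If the corresponding objective were a divergence on $\cP$, there would be $t_n\ne0$ with $L_n=L(p_n,q,t_n)>0$. Pass to a subsequence along which $t_n$ has constant sign and converges to some $t\in[-\infty,\infty]$.
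\begin{itemize}
\item If $t=0$, then $L_n/|t_n|\to2q(1-q)(\lambda_+-\lambda_-)<0$.
\item If $0<|t|<\infty$, then $L_n\to-2q\,e((1-q)t)-2(1-q)\,e(qt)<0$.
\item If $|t|=\infty$, then $L_n\to f(\infty)+f(-\infty)<0$.
\end{itemize}
Each case is a contradiction.

(ii) Suppose the infimum is $0$, and let $\PP\ne\QQ$ be atomless. Put $\epsilon=v/2$ and choose $t>0$ with $e(t)<\epsilon\lambda_+t$. Apply Lemma \ref{split} with weight $w$ on $(\epsilon,t)$ and weight $1-w$ on $(0,0)$. This gives
\begin{equation}\label{rare}
\D{Ra}(\PP,\QQ)\ge2(1-w)f(h)+w\,G_h(\epsilon,t),\qquad h=w\epsilon t .
\end{equation}
As $w\downarrow0$, the right side divided by $w$ tends to $2\epsilon\lambda_+t+2\epsilon\,o(t)-2e(t)>0$.

Conversely, suppose $e(t)\ge ct$ for all $t>0$, with $c>0$. We claim that there is $\eta>0$ such that $f(h+t)+f(h-t)\le-\eta t$ whenever $t>0$ and $|h|\le\eta t$. Otherwise there are $t_n>0$ and $h_n$ with $h_n/t_n\to0$ such that
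\[
\liminf_n\ \frac{f(h_n+t_n)+f(h_n-t_n)}{t_n}\ge0 .
\]
Pass to a subsequence with $t_n\to t\in[0,\infty]$. If $t=0$, the quotient tends to $\lambda_+-\lambda_-\le-2c$. If $0<t<\infty$, it tends to $-2e(t)/t\le-2c$. If $t=\infty$, its upper limit is at most $-c$, because $f$ is bounded above and $f(-u)=-o(u)-e(u)\le-cu$ for $u>0$. This proves the claim.

Regularity gives $f(u)\le N_0|u|$ for some $N_0>0$. In the remaining region $|h|\ge\eta|t|$, we therefore have
\[
f(h+t)+f(h-t)+\eta|t|\le(2N_0+2N_0/\eta+1)\,|h| .
\]
Since $f(h+t)+f(h-t)$ is even in $t$, Lemma \ref{wedge} applies.
\end{proof}

\begin{proof}[Verification of Table \ref{ex}]
All three losses are regular and non-decreasing, with $\lambda_+=1$ and $\inf_{t>0}e(t)/t=0$. So Ra is a divergence on $\cP_0$ in each case. The first and third have $\Lambda=\varnothing$. The first is otherwise covered by Corollary \ref{smooth}. For the second and third, Corollary \ref{regular}(i) excludes Ra and Rc on $\cP$. The second has $e(1)=0$, $o(1)=1$ and $\Lambda=\{1\}$. It fails \eqref{cRalf}, because $g(t)+g(-t/4)\ge t/4$ for all $t>0$. The third has $e=|o|/3$, so it fails \eqref{cRp}.
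\end{proof}

\section{Convergence of Relativistic Divergences}

In this appendix $M=\sup f<\infty$, and
\[
S(C)=\E_\PP f(C)+\E_\QQ f(-C),\qquad \Delta(C)=\E_\PP C-\E_\QQ C .
\]

\subsection{Results that do not use concavity}

\begin{proof}[Proof of Theorem \ref{conv}(a) and Proposition \ref{batch}]
Lemma \ref{lower} gives the lower bounds, so it suffices to bound each divergence by a multiple of $v$. If $e\ge0$, then
\[
G_0(\delta,t)=-2(1-|\delta|)\,e(t)+2|\delta|\,f(\operatorname{sign}(\delta)\,t)\le2M|\delta| .
\]
Hence, on any measurable space,
\begin{equation}\label{Sy}
\D{Sy}\le2Mv .
\end{equation}
Since $F^{Rc}(C)=S(C-\E_\MM C)$, the same bound holds for $\D{Rc}$.

The paired objective is the symmetric objective of the critic $C(x)-C(y)$ for the distributions $\PP\otimes\QQ$ and $\QQ\otimes\PP$. Their total variation distance is at most $2v$, so $\D{Rp}\le4Mv$. Likewise, the mini-batch objective is the symmetric objective of $C(z_0)-\frac1k\sum_{j=1}^kC(z_j)$ for $\PP\otimes\QQ^{\otimes k}$ and $\QQ\otimes\PP^{\otimes k}$. Thus $\D{Ra,k}\le2M(k+1)v$.
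\end{proof}

\begin{proof}[Proof of Proposition \ref{collapse}]
The upper bound $2M$ is immediate. Inequality \eqref{rare}, with $\epsilon=v/2$, holds for every loss and every real $t$. Fix $h\in\R$, take $t=h/(w\epsilon)$, and let $w\downarrow0$. Since $f$ is bounded, we obtain $\D{Ra}\ge2f(h)$. Now take the supremum over $h$.
\end{proof}

\subsection{The average and one-way divergences}

From now on $f$ satisfies \eqref{H}, and $0\le\alpha<\lambda$. Concavity and $f(0)=0$ give $f(t)\le\min(\lambda t,M)$, and $f(\tau t)\ge\tau f(t)$ for $\tau\in[0,1]$. Because the increments of a concave function are non-increasing, they also give
\begin{equation}\label{add}
f(a+b)\le f(a)+f(b)\ \text{ if }ab\ge0,\qquad f(a+b)\ge f(a)+f(b)\ \text{ if }ab\le0 .
\end{equation}
Bounded critics suffice in $I_\alpha$ and $K_\alpha$, by dominated convergence applied to $C\one_{\{|C|\le n\}}$. For a bounded critic, the objective of $I_\alpha$ is $S(C)+\alpha\Delta(C)=\E_\MM H(\delta,C)$, where
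\begin{equation}\label{Hb}
H(\delta,u)=(1+\delta)f_\alpha(u)+(1-\delta)f_\alpha(-u)\le2(\lambda+\alpha)\,\delta u .
\end{equation}
We have $H(-\delta,-u)=H(\delta,u)$. Both $I_\alpha$ and $\D{Ra}$ are symmetric in $\PP$ and $\QQ$, as one sees by replacing $C$ with $-C$.

\begin{lemma}\label{Raup}
For all $\PP,\QQ$,
\[
\D{Ra}\le I_\alpha+2M\Big(1-\frac{\alpha(1-v)}{\lambda(1+v)}\Big).
\]
\end{lemma}
\begin{proof}
Let $C$ be centered and put $h=\Delta(C)/2$. If $h\le0$, then $f(t)\le\lambda t$ gives $F^{Ra}(C)\le4\lambda h\le0$. So let $h>0$. Write $C=W+C'$, where $W=\max(-h,\min(C,h))$. Then
\[
f(h+C)\le f(C')+f(h+W),\qquad f(h-C)\le f(-C')+f(h-W).
\]
For the first inequality, if $C\ge-h$ then $C'$ and $h+W$ are non-negative and \eqref{add} applies, while if $C<-h$ then $h+W=0$. The second is symmetric. These inequalities and $f\le M$ also show that $f(C')$ is $\PP$-integrable and $f(-C')$ is $\QQ$-integrable.

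Since $|W|\le h$, we have $\Delta(W)\le2hv$, and so $\Delta(C')\ge2h(1-v)$. Therefore
\begin{align*}
S(C')&\le I_\alpha-2\alpha h(1-v),\\
\E_\PP f(h+W)+\E_\QQ f(h-W)&\le\min\{2M,\ 2\lambda h(1+v)\}.
\end{align*}
Put $z=2\lambda h(1+v)$ and $\theta=\frac{\alpha(1-v)}{\lambda(1+v)}\in[0,1)$. Adding the two bounds gives
\[
F^{Ra}(C)\le I_\alpha+\min(2M,z)-\theta z\le I_\alpha+2M(1-\theta).\qedhere
\]
\end{proof}

\begin{lemma}\label{Ralow}
For each $\eta>0$ there is $c=c(f,\alpha,\eta)>0$ such that $I_\alpha>12Mv+2\eta$ implies $\D{Ra}\ge c$.
\end{lemma}
\begin{proof}
We first show that $H(\delta,u)\le12M|\delta|$ when $|\delta|\le\frac15$. By \eqref{Hb} and symmetry, we may assume $\delta,u\ge0$. If $u\le3M/\lambda$, the claim follows from \eqref{Hb}. If $u>3M/\lambda$, then
\[
H(\delta,u)\le(1+\delta)M-(1-\delta)\lambda u+2\alpha\delta u\le\tfrac15(6M-2\lambda u)<0 .
\]

Take a bounded critic with $\E_\MM H(\delta,C)>12Mv+2\eta$. The set $\{|\delta|\le\frac15\}$ contributes at most $12Mv$, and the integrand is non-positive where $\delta C\le0$. So one of the sets $\{\delta>\frac15,\,C>0\}$ and $\{\delta<-\frac15,\,C<0\}$ contributes more than $\eta$. After exchanging $\PP$ and $\QQ$ and negating $C$ if needed, it is the first. Set $C=0$ outside this set. Then
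\[
C\ge0,\qquad \E_\QQ C\le\tfrac23\E_\PP C,\qquad \eta<S(C)+\alpha\Delta(C)\le2\lambda\,\E_\PP C .
\]

Fix $0<s\le\eta/(2\lambda)$, and scale $C$ down so that $\E_\PP C=s$. By concavity we still have $S(C)+\alpha\Delta(C)\ge0$, and now $\Delta(C)\ge s/3$. The second inequality in \eqref{add} gives
\begin{align*}
F^{Ra}(C)&\ge S(C)+f(-\E_\QQ C)+f(\E_\PP C)\\
&\ge(\lambda-\alpha)\Delta(C)-2\omega(s)\ \ge\ \tfrac13(\lambda-\alpha)s-2\omega(s),
\end{align*}
with $\omega$ as in Lemma \ref{lower}. The last expression is positive for some $s$ that depends only on $f$, $\alpha$ and $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}(b)]
Suppose $I_\alpha\to0$ for every $\alpha\in[0,\lambda)$. The case $\alpha=0$ and part (a) give $v_n\to0$. Lemma \ref{Raup} then gives $\limsup\D{Ra}\le2M(1-\alpha/\lambda)$, and we let $\alpha\uparrow\lambda$.

Conversely, suppose $\D{Ra}\to0$. Lemma \ref{lower} gives $v_n\to0$. For each $\alpha$ and $\eta$, Lemma \ref{Ralow} gives $I_\alpha\le12Mv_n+2\eta$ for all large $n$. Hence $I_\alpha\to0$.
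\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}(c)]
Let $U=C-\E_\QQ C$, with positive and negative parts $U_+$ and $U_-$. Then $\E_\QQ U_+=\E_\QQ U_-$. Put $W=\min(\lambda U_+,M)$. We have
\begin{align*}
\E_\PP f(U)&=\E_\PP f(U_+)+\E_\PP f(-U_-)\le\E_\PP W+K_\alpha-\alpha\,\E_\QQ U_+\\
&\le K_\alpha+\E_\PP W-\frac\alpha\lambda\,\E_\QQ W\le K_\alpha+Mv+M\Big(1-\frac\alpha\lambda\Big).
\end{align*}
Taking the supremum over $C$, then $n\to\infty$, and then $\alpha\uparrow\lambda$ proves sufficiency.

For necessity, Lemma \ref{lower} gives $v_n\to0$. Suppose that $K_\alpha>\eta>0$ for some pair. Then a bounded $C\ge0$ has $\E_\PP f(-C)+\alpha\E_\QQ C>\eta$, which forces $\E_\QQ C>\eta/\lambda$. Choose $s\in(0,\eta/\lambda]$ with $f(s)>\alpha s$, and scale $C$ down so that $\E_\QQ C=s$. By concavity, $\E_\PP f(-C)\ge-\alpha s$. The critic $-C$ and \eqref{add} give
\[
\D{Ralf}\ge2\,\E_\PP f(s-C)\ge2(f(s)-\alpha s)>0 .
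\]
This bound depends only on $f$, $\alpha$ and $\eta$. So $\D{Ralf}\to0$ implies $K_\alpha\to0$.
\end{proof}

\subsection{The likelihood ratio thresholds}

\begin{proof}[Proof of Corollary \ref{thresholds}]
In (i)--(iii), the condition $v_n\to0$ is necessary by Lemma \ref{lower}.

(i) For $\alpha<\lambda\le B$, the loss $f_\alpha$ is bounded above and has the same even part as $f$. By \eqref{Sy}, $I_\alpha\le2v\sup f_\alpha$. Now apply Theorem \ref{conv}(b).

(ii) For $B<\alpha\le\lambda$, put $R_\alpha=(\alpha+A)/(\alpha-B)$. This is continuous and strictly decreasing in $\alpha$. In $I_\alpha$, the value of the critic $t\one_T$, divided by $t$, tends to
\[
\PP(T)(\alpha-B)-\QQ(T)(\alpha+A)\qquad\text{as }t\to\infty .
\]
Hence $I_\alpha=\infty$ if $R(\PP,\QQ)>R_\alpha$, and by symmetry also if $R(\QQ,\PP)>R_\alpha$. Necessity follows from Theorem \ref{conv}(b) by letting $\alpha\uparrow\lambda$.

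For sufficiency, fix $\alpha\in[0,\lambda)$ and choose $R>R_\lambda$ with $R(\alpha-B)<\alpha+A$. There is $u_0>0$ such that $f_\alpha(u)+f_\alpha(-u)/R\le0$ for $u\ge u_0$. For large $n$, we have $1+|\delta|\le R(1-|\delta|)$ almost everywhere. For such $\delta\ge0$ and for $u\ge u_0$, the inequality $f_\alpha(-u)\le0$ gives
\[
H(\delta,u)\le(1+\delta)\,[f_\alpha(u)+f_\alpha(-u)/R]\le0 .
\]
With \eqref{Hb} and symmetry, this yields $H(\delta,u)\le4\lambda u_0|\delta|$ for all $u$. Thus $I_\alpha\le4\lambda u_0v_n\to0$.

(iii) If $\alpha\QQ(T)>A\,\PP(T)$, the critics $t\one_T$ with $t\to\infty$ give $K_\alpha=\infty$. Necessity follows from Theorem \ref{conv}(c) by letting $\alpha\uparrow\lambda$.

For sufficiency, fix $\alpha\in[0,\lambda)$ and choose $R>A/\lambda$ with $\alpha R<A$. There is $u_0>0$ such that $f(-u)+\alpha Ru\le0$ for $u\ge u_0$. For large $n$, we have $1-\delta\le R(1+\delta)$ almost everywhere. The integrand $(1+\delta)f(-u)+\alpha(1-\delta)u$ of $K_\alpha$ is then non-positive for $u\ge u_0$. It is at most $2\lambda|\delta|u$ for every $u\ge0$. Thus $K_\alpha\le2\lambda u_0v_n\to0$.

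(iv) Let $\QQ_n=(1-\frac1n)\PP+\frac1n\PP(\cdot\mid T_n)$, where $\PP(T_n)>0$. Then $v_n\le1/n$ and $\QQ_n(T_n)\ge1/n$. For $0<\alpha<\lambda$ and $u>0$,
\[
K_\alpha(\PP,\QQ_n)\ge\alpha u/n+\PP(T_n)f(-u).
\]
If $B<\alpha<\lambda$, then $f_\alpha(u)\to\infty$ as $u\to\infty$, and for large $u$,
\[
I_\alpha(\PP,\QQ_n)\ge f_\alpha(u)/n+\PP(T_n)f_\alpha(-u).
\]
In either case, first choose $u=u_n$ so that the first term is at least $2$. Then use the fact that $\PP$ is atomless to choose $T_n$ so small that the second term is at least $-1$. By Theorem \ref{conv}, the corresponding divergence does not tend to zero.
\end{proof}

\end{document}
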